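# Dimension-Free Multi-Label Learning from Correlated Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing consistent algorithms for multi-label learning under general class-conditional noise invert a noise matrix of size exponential in the number of tags $s$. Their regret bounds contain a factor that can also be exponential in $s$. We remove both obstacles for all noise generated by local edits. In this *Local Edit Noise* (LEN) model, tags are switched, merged, dropped or added for a duration $t$. Each edit depends on at most $k$ tags, and edits may overlap arbitrarily.

We give a polynomial-time correction whose cost is independent of $s$ at every noise level. It applies to Hamming loss, and to the $F_1$-measure when tags are created from nothing at a bounded total rate. We also determine how noise changes the minimax sample complexity $\epsilon^{-\alpha}\ln|\mathcal H|$ of learning a class $\mathcal H$ to excess error $\epsilon$. The exponent is $\alpha=2$ for small $kt$ and $\alpha=\exp(\Theta(kt))$ for large $kt$. Thus even pairwise interactions cause a phase transition for Hamming loss that independent noise never causes. Finally, for Hamming loss, unknown LEN can be corrected using $\mathrm{poly}(1/\epsilon)\log s$ audited labels.

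## 1 Introduction

Errors in multi-label annotation are correlated. An annotator may replace `river` by `lake` only when `boat` is present, merge two related tags, or add one tag because of another. Most of the theory, however, concerns independent flipping noise (IFN).

Zhang and Agarwal [16] gave consistent algorithms for every invertible class-conditional noise (CCN) matrix $\mathbf C$. Their algorithms invert $\mathbf C$, and their regret bounds are proportional to $\|(\mathbf C^\top)^{-1}\|_1$. This factor is already $(1-2\sigma)^{-s}$ when each tag is flipped with probability $\sigma$. To make computation feasible they introduced similar-tag switching noise (STSN), in which tags form disjoint groups with at most one active tag each. They asked which other natural noise models can be corrected efficiently, and how the noise can be estimated.

We show that locality of the individual mistakes suffices for efficient correction. No groups, independence, symmetry or small noise level are needed.

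| Noise model | Losses | Cost of noise | Reference |
|---|---|---|---|
| IFN | Hamming | constant factor | [15, 16] |
| Invertible CCN | Low-rank | factor $\Vert(\mathbf C^\top)^{-1}\Vert_1$ | [16] |
| LEN | Hamming, $F_1$ | sample exponent at most $\exp(O(kt))$ | Theorem 3(a) |
| LEN | Hamming, $F_1$ | sample exponent at least $\exp(\Omega(kt))$ | Theorem 3(b) |
| Unknown LEN | Hamming | $\mathrm{poly}(1/\epsilon)\log s$ audited labels | Theorem 4 |

Table 1: Summary of guarantees. The exponents are stated for large $kt$.

Our contributions are as follows.

**1. Algorithm.** The *Noise-Corrected Pruned Series* (NCPS) algorithm corrects LEN without forming $\mathbf C$ and then solves a least-squares problem.

**2. Regret transfer bound.** The inverse norm is replaced by a factor polynomial in $1/\epsilon$ and independent of $s$, at the price of an additive $4\epsilon$.

**3. Minimax sample complexity.** We prove upper and lower bounds that determine the logarithm of the sample exponent up to a constant factor. The lower bound holds for all learners.

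**4. Unknown noise.** For Hamming loss, the learner need not know the edits, their rates, or which tags interact.

**Related work.**

- **Noise-corrected learning.** Correction by the inverse noise matrix is developed in [8, 13]. For multi-label problems, [6, 15] treat IFN, and [10] derive unbiased estimators of non-decomposable losses under independently missing tags. We follow [16] in estimating a small set of Bayes-sufficient statistics. Audited labels are used for multiclass correction in [5]. Section 6 uses the minimax moment estimator of [4].
- **Population recovery.** Sharp bounds for estimating $\mathbf P(\mathbf Y=\mathbf 0)$ under independent erasures or flips appear in [2, 9], and [9] finds a phase transition for erasures. There the difficulty comes from a target that involves all coordinates. In our lower bound, the marginal of a single tag is already hard to estimate.
- **Local dynamics.** LEN is an interacting particle system [7]. Signed sampling of inverse noise is used in quantum error mitigation [11], and [12] localizes it for circuits with commuting noise in each layer and a finite light cone. Wild and Alhambra [14] simulate time-independent local Hamiltonians in time $(1/\epsilon)^{\exp(O(t))}$, using cluster expansions and analytic continuation. Their bound for that forward problem is the closest antecedent of our upper bound. Our forest encoding adapts the tree counting used in cluster expansions. Discarding histories that branch too quickly is an idea from kinetic theory [1].

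**Organization.** Section 2 defines the model and Section 3 explains the ideas. Sections 4 and 5 give the algorithm and its guarantees. Section 6 treats unknown noise. The proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $|\mathbf y|$ for the number of active tags of $\mathbf y$. Functions on $\mathcal Y=\{0,1\}^s$ are identified with column vectors. We take $0^0=1$. Running times count real arithmetic operations.

## 2 Preliminaries and background

**Learning under CCN.** A clean example $(X,\mathbf Y)$ is drawn from a distribution $D$ on $\mathcal X\times\mathcal Y$. The learner sees $(X,\widetilde{\mathbf Y})$, where $\widetilde{\mathbf Y}$ is drawn from row $\mathbf Y$ of a stochastic matrix $\mathbf C$, independently of $X$. Thus $(\mathbf Cg)(\mathbf y)=\mathbf E[g(\widetilde{\mathbf Y})\mid\mathbf Y=\mathbf y]$. For a loss $\ell$ and a classifier $\mathbf h$, let $\mathrm{er}_D[\mathbf h]=\mathbf E\,\ell(\mathbf Y,\mathbf h(X))$ and $\mathrm{regret}_D[\mathbf h]=\mathrm{er}_D[\mathbf h]-\inf_{\mathbf h'}\mathrm{er}_D[\mathbf h']$.

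**Local Edit Noise.** An *edit* is a map $\phi:\mathcal Y\to\mathcal Y$ together with a *scope* $A_\phi$ and a *context* $V_\phi$, where $A_\phi\subseteq V_\phi\subseteq[s]$. It changes only tags in $A_\phi$, and their new values depend only on tags in $V_\phi$. The edit is *spontaneous* if it changes some label that has no active tag in $A_\phi$.

Let $k\ge2$. A $\mathrm{LEN}(k,t,\lambda)$ model is a finite list of edits with $|V_\phi|\le k$ and piecewise constant rates $\rho_\phi:[0,t]\to\mathbb R_+$. At every time $\tau$, the rates satisfy

$$\sum_{\phi:\,j\in A_\phi}\rho_\phi(\tau)\le1\quad\forall j\in[s],\qquad\quad\sum_{\phi\text{ spontaneous}}\rho_\phi(\tau)\le\lambda.\tag{1}$$

Starting from $\mathbf Y$, each edit is applied at the points of an independent Poisson process with intensity $\rho_\phi$. The label at time $t$ is $\widetilde{\mathbf Y}$. So $t$ bounds the expected number of times any one tag is edited. The noise matrix is $\mathbf C=\mathbf C_t$, where

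$$\mathbf C_0=\mathbf I,\qquad\frac{d}{d\tau}\mathbf C_\tau=\mathbf C_\tau\mathbf Q_\tau,\qquad\mathbf Q_\tau g=\sum_\phi\rho_\phi(\tau)\,(g\circ\phi-g).$$

Until Section 6, the model is known to the learner.

**Example 1 (IFN and STSN).** IFN with $c^{(j)}_{0,1}+c^{(j)}_{1,0}<1$ is obtained from the edits "set tag $j$ to 0" and "set tag $j$ to 1", with $t=\max_j\ln\frac1{1-c^{(j)}_{0,1}-c^{(j)}_{1,0}}$. In a group of $g\ge2$ tags, swapping each pair at rate $\rho$ moves an active tag with probability $(1-1/g)(1-e^{-g\rho t})$. This gives every STSN switching probability below the uninformative value $1-1/g$, with $k=2$. Singleton STSN groups are instances of IFN.

**Example 2 (Overlapping errors).** On any directed similarity graph, let an active tag move to a neighbor, merge with it, activate it, or disappear. Each action may depend on up to $k-2$ further tags. Any number of tags may be active, and $\lambda=0$.

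**Losses and Bayes-sufficient statistics.** Both losses we study have the form $\ell(\mathbf y,\widehat{\mathbf y})=c_{\widehat{\mathbf y}}+\langle\mathbf b_{\widehat{\mathbf y}},\mathbf a(\mathbf y)\rangle$.

- **Hamming loss**, $\frac1s\sum_j\mathbf 1(y_j\ne\widehat y_j)$. Take $a_j(\mathbf y)=y_j$, $b_{j,\widehat{\mathbf y}}=(1-2\widehat y_j)/s$ and $c_{\widehat{\mathbf y}}=|\widehat{\mathbf y}|/s$.
- **$F_1$ loss**, $1-2\langle\mathbf y,\widehat{\mathbf y}\rangle/(|\mathbf y|+|\widehat{\mathbf y}|)$, with value 0 when both labels are empty. Take $c_{\widehat{\mathbf y}}=1$, $a_0(\mathbf y)=\mathbf 1(\mathbf y=\mathbf 0)$, $b_{0,\widehat{\mathbf y}}=-\mathbf 1(\widehat{\mathbf y}=\mathbf 0)$, and for $j,l\in[s]$,
$$a_{jl}(\mathbf y)=\frac{(l+1)\,y_j}{l+|\mathbf y|},\qquad b_{jl,\widehat{\mathbf y}}=-\frac{2\widehat y_j\,\mathbf 1(|\widehat{\mathbf y}|=l)}{l+1}.$$

In both cases $\|\mathbf b_{\widehat{\mathbf y}}\|_1\le2$ and $\|\mathbf b_{\widehat{\mathbf y}}\|_2\le1$. Throughout, we set

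$$(\kappa,M)=(2k,\,1)\ \text{ for Hamming loss},\qquad(\kappa,M)=(11k,\,e^\lambda)\ \text{ for }F_1.$$

The results for Hamming loss place no restriction on $\lambda$.

## 3 Key ideas and intuition

**Inverting the noise.** The unbiased correction of a statistic $f$ is

$$\mathbf C^{-1}f=\sum_{n\ge0}(-1)^n\int_{0<\tau_1<\dots<\tau_n<t}\mathbf Q_{\tau_n}\cdots\mathbf Q_{\tau_1}f\;d\boldsymbol\tau.\tag{2}$$

Locality bounds the $n$-th term by $M(\kappa t)^n$, whatever $s$ is. This is enough when $\kappa t<1$, but it gives no control over the tail when $t$ is larger.

We therefore limit the number of edits by a budget that grows with time. A history is discarded at the moment it exceeds the budget. The resulting error is acted on only by a stochastic matrix, which cannot amplify it.

**Why interactions are costly.** Suppose a tag equals the parity of two others. Edits that read those two tags can erase it exactly in constant time. If each of the two is itself a parity of two further tags, the process can be repeated. After $H$ rounds, the original tag survives only as a parity of $2^H$ tags. Ordinary flips then reduce the signal to $\exp(-\Omega(2^H))$.

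## 4 Algorithms

### 4.1 Sampling one term of the series

**Lemma 1 (Bounded sampler).** *Let $f$ be any coordinate of $\mathbf a$. Given $n\ge0$, times $\tau_1,\dots,\tau_n$ and a label $\mathbf y$, one can draw a random variable $Z$ with*

$$\mathbf EZ=(\mathbf Q_{\tau_n}\cdots\mathbf Q_{\tau_1}f)(\mathbf y),\qquad|Z|\le M\kappa^nn!,$$

*in time polynomial in $n$, $s$ and the size of the model.*

For Hamming loss, the sampler follows the tags that can influence tag $j$. The $F_1$ statistics depend on every tag. For them we sample a forest of edits, and obtain one cancellation from each tree that is not rooted at $j$.

### 4.2 The NCPS algorithm

Fix $\epsilon\in(0,1)$ and define

$$B(\tau)=\ln(eM/\epsilon)\,e^{e\kappa\tau},\qquad\Lambda=\int_0^t\kappa B(\tau)\,d\tau.$$

Call $\tau_1<\dots<\tau_n$ *admissible* if $i+1\le B(\tau_i)$ for all $i\in[n]$. The empty sequence is admissible. Let

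$$W=\begin{cases}2M&\text{if }\kappa t\le\frac12,\\[2pt] Me^\Lambda=M\,(eM/\epsilon)^{(e^{e\kappa t}-1)/e}&\text{otherwise.}\end{cases}\tag{3}$$

**Correcting a label.** Given $\widetilde{\mathbf y}$, compute each coordinate of a random vector $\widetilde{\mathbf a}$ as follows.

1. If $\kappa t\le\frac12$, draw $n\ge0$ with probability $2^{-n-1}$, draw $n$ uniform times in $[0,t]$, sort them, and set $\omega=2^{n+1}t^n/n!$. Otherwise, let $\tau_1<\dots<\tau_n$ be a Poisson process on $[0,t]$ with intensity $\kappa B$, and set $\omega=e^\Lambda/\prod_i\kappa B(\tau_i)$.
2. If the times are not admissible, return 0.
3. Draw $Z$ from Lemma 1 at the label $\widetilde{\mathbf y}$, and return $(-1)^n\omega Z$.

**Learning and prediction.** NCPS corrects every training label and fits a vector function $\widehat{\mathbf u}$ by minimizing the convex surrogate $\psi(\widetilde{\mathbf a},\mathbf u)=\|\mathbf u-\widetilde{\mathbf a}/W\|_2^2$. It outputs

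$$\widehat{\mathbf h}(x)\in\operatorname*{argmin}_{\widehat{\mathbf y}}\ \big\{c_{\widehat{\mathbf y}}+W\langle\mathbf b_{\widehat{\mathbf y}},\widehat{\mathbf u}(x)\rangle\big\}.$$

For Hamming loss this is thresholding. For $F_1$, one takes the $l$ best tags for each size $l$ and compares the $s+1$ candidates, as in [3].

## 5 Regret transfer bounds and sample complexity

**Theorem 1 (Dimension-free correction).** *For either loss, every $s$, every $\mathrm{LEN}(k,t,\lambda)$ model and every clean label $\mathbf y$,*

$$\big\|\mathbf E[\widetilde{\mathbf a}\mid\mathbf Y=\mathbf y]-\mathbf a(\mathbf y)\big\|_\infty\le\epsilon\qquad\text{and}\qquad\|\widetilde{\mathbf a}\|_\infty\le W.$$

*The vector $\widetilde{\mathbf a}$ can be computed in time polynomial in $B(t)$, $s$ and the size of the model.*

For $F_1$, some dependence on $\lambda$ in this theorem is necessary. Under independent flips with a fixed probability in $(0,\frac12)$, estimating $\mathbf E\,a_0(\mathbf Y)$ to small constant accuracy needs $\exp(\Omega(s^{1/3}))$ samples [2, 9].

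Let $\mathrm{regret}^\psi[\widehat{\mathbf u}]$ be the excess of $\mathbf E\,\psi(\widetilde{\mathbf a},\widehat{\mathbf u}(X))$ over its infimum among all measurable functions.

**Theorem 2 (Regret bound for NCPS).** *For either loss and every distribution $D$,*

$$\mathrm{regret}_D[\widehat{\mathbf h}]\le4\epsilon+2W\max_{\widehat{\mathbf y}}\|\mathbf b_{\widehat{\mathbf y}}\|_2\sqrt{\mathrm{regret}^\psi[\widehat{\mathbf u}]}.$$

Hence NCPS is Bayes consistent whenever $\epsilon\to0$ and $W^2\,\mathrm{regret}^\psi[\widehat{\mathbf u}]\to0$ in probability.

We next compare this correction with all possible learners. Fix the loss and $k,t,\lambda$. Let $m(\epsilon,N)$ be the smallest sample size with the following property. For every $s$, every $\mathrm{LEN}(k,t,\lambda)$ model, and every class $\mathcal H$ of at most $N$ classifiers on any instance space, some learner achieves

$$\mathbf E\,\mathrm{er}_D[\widehat{\mathbf h}]-\min_{\mathbf h\in\mathcal H}\mathrm{er}_D[\mathbf h]\le\epsilon\qquad\text{for all }D.\tag{4}$$

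The learner may be randomized and may output classifiers outside $\mathcal H$. For Hamming loss we take $\lambda=\infty$.

**Theorem 3 (Minimax sample complexity).** *Consider Hamming loss with $k\ge2$, or $F_1$ with $k\ge3$ and any finite $\lambda\ge0$. There are constants $c,K,\epsilon_0>0$, depending only on $k$, $t$ and (for $F_1$) $\lambda$, such that for all $\epsilon\le\epsilon_0$ and $N\ge2$:*

*(a)* $m(\epsilon,N)\le K\epsilon^{-(1+e^{30kt})}\ln N$. *If $kt\le1/22$, then* $m(\epsilon,N)\le K\epsilon^{-2}\ln N$.

*(b)* $m(\epsilon,N)\ge c\,\epsilon^{-\max\{2,\ 2^{kt/8-6}\}}\ln N$.

*The lower bound holds even if $\mathcal H$ contains a Bayes optimal classifier.*

Under IFN, Hamming loss has exponent 2 at every fixed noise level, because each tag has a bounded unbiased correction [8]. Theorem 3 shows that this persists under weak interactions and fails under strong ones, already for $k=2$.

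The product $kt$ is what matters. Each tag is wrong with probability at most $t$, so for large $k$ the exponent can be large even when individual errors are rare.

## 6 Unknown noise

An *audited pair* is an independent draw of $(\mathbf Y,\widetilde{\mathbf Y})$. No features are needed.

**Theorem 4 (Learning with unknown LEN).** *For every $k$ and $t$ there is a constant $p$ such that the following holds for Hamming loss, all $s$, all $N\ge2$ and all $\epsilon\le\frac12$. A learner that knows only $k$ and $t$ about the noise achieves (4) from*

$$\lceil\epsilon^{-p}\ln(2s)\rceil\ \text{ audited pairs}\qquad\text{and}\qquad\lceil\epsilon^{-p}\ln N\rceil\ \text{ noisy examples}.$$

The number of audited pairs does not depend on $\mathcal H$. The learner does not estimate $\mathbf C$. It fits the correction directly, by a convex program of size $(2s)^{O(\log(1/\epsilon))}$.

## 7 Conclusion

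Multi-label noise made of local edits can be corrected in polynomial time, at a statistical cost that does not depend on the number of tags. Strong interactions instead raise the exponent of $1/\epsilon$, which grows exponentially in $kt$ in the worst case for every learner. It remains open to find the exact location of the transition, and to determine the exponent when the rates are constant in time.

# Appendix

## A Supplement to Section 4

### A.1 Proof of Lemma 1 for Hamming loss

We build random functions $f_i$ that depend only on a set $S_i$ of at most $(i+1)k$ tags. Start with $f_0(\mathbf y)=y_j$ and $S_0=\{j\}$.

At step $i$, select one edit among those whose scope meets $S_{i-1}$, giving $\phi$ probability $\rho_\phi(\tau_i)/(ik)$. By (1), these probabilities sum to at most 1. With the remaining probability, return the zero function. Given $\phi$, let $f_i$ be $2ik\,f_{i-1}\circ\phi$ or $-2ik\,f_{i-1}$ with equal probability, and set $S_i=S_{i-1}\cup V_\phi$.

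Edits whose scope misses $S_{i-1}$ do not change $f_{i-1}$. Hence the conditional mean of $f_i$ is $\mathbf Q_{\tau_i}f_{i-1}$. Also $\|f_n\|_\infty\le(2k)^nn!$. Take $Z=f_n(\mathbf y)$. ∎

For later use, note that $f_n$ is drawn without looking at $\mathbf y$.

### A.2 Proof of Lemma 1 for $F_1$

For $z\in[0,1)$, let $f_{j,z}(\mathbf y)=y_j\prod_{i\ne j}z^{y_i}$. Then $a_{jl}=\int_0^1(l+1)z^lf_{j,z}\,dz$. Also $a_0=f_{0,0}$, where 0 denotes a dummy tag that is always active, belongs to no edit, and is not counted in $|\mathbf y|$.

After drawing $z$, it therefore suffices to treat $f=f_{j,z}$. The case $n=0$ is immediate. Fix $n\ge1$ and $\mathbf y$, and put

$$\gamma=\min\{1,k(1-z)\},\qquad v=\max\{0,|\mathbf y|-nk-1\}.$$

For edits $\phi_1,\dots,\phi_n$ and $I\subseteq[n]$, let $\mathbf y^I$ be the result of applying the edits $\phi_i$, $i\in I$, to $\mathbf y$ in decreasing order of $i$. Expanding the product gives

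$$(\mathbf Q_{\tau_n}\cdots\mathbf Q_{\tau_1}f)(\mathbf y)=\sum_{\phi_1,\dots,\phi_n}G\prod_{i=1}^n\rho_{\phi_i}(\tau_i),\qquad G=\sum_{I\subseteq[n]}(-1)^{n-|I|}f(\mathbf y^I).\tag{5}$$

**Step 1: Which sequences contribute.** Write $A_i=A_{\phi_i}$, $V_i=V_{\phi_i}$ and $V_0=\{j\}$. Form a directed graph on $\{0,\dots,n\}$ with an arc $i\to i'$ whenever $i\ge1$, $i'\ne i$ and $A_i\cap V_{i'}\ne\emptyset$. Let $K_1,\dots,K_c$ be the strongly connected components, other than $\{0\}$, that have no outgoing arc. Then

$$A_i\cap V_{i'}=\emptyset\qquad\text{whenever }i\in K_r\text{ and }i'\notin K_r.\tag{6}$$

Call the sequence *seeded* if, for every $r$, the edit with index $\max K_r$ is spontaneous or has an active tag of $\mathbf y$ in its scope.

If the sequence is not seeded, then $G=0$. Indeed, suppose the condition fails at $i=\max K_r$. By (6), no edit applied before $\phi_i$ changes $A_i$. So $\phi_i$ always acts trivially, and the terms with and without $i$ cancel.

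**Step 2: One cancellation per component.** Let $J=\{\min K_1,\dots,\min K_c\}$. For $I\subseteq[n]\setminus J$, define

$$G_I=\sum_{J'\subseteq J}(-1)^{c-|J'|}f(\mathbf y^{I\cup J'}),\qquad\text{so that}\qquad G=\sum_{I\subseteq[n]\setminus J}(-1)^{n-c-|I|}G_I.$$

By (6), the sets $A_i$, $i\in J$, are disjoint and avoid $j$. Also, no edit applied after $\phi_i$ reads or changes $A_i$. Including $\phi_i$ therefore affects the final label only on $A_i$, and its effect does not depend on which other members of $J$ are included.

Since $f$ is a product over tags, $G_I$ factorizes. Each $i\in J$ contributes a factor $z^{p}-z^{p'}$ with integers $0\le p,p'\le k$, whose absolute value is at most $\gamma$. All other factors lie in $[0,1]$. At least $v$ of them equal $z$, namely those of the active tags outside $\{j\}\cup A_1\cup\dots\cup A_n$. Thus

$$|G_I|\le\gamma^cz^v,\tag{7}$$

and $G_I$ can be computed in polynomial time.

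**Step 3: Sampling the edits.** Each $i\in[n]$ independently draws an *address*, with probability proportional to the following weights:

- weight 1 for each *slot*, where the slots are $(0,1)$ and the pairs $(i',l)$ with $i'\in[n]\setminus\{i\}$ and $l\in[k]$;
- weight $\gamma$ for each active tag of $\mathbf y$;
- weight $\gamma\lambda$ for a special symbol $*$.

The slot $(i',l)$ names the $l$-th smallest tag of $V_{i'}$. The total weight is $T=1+(n-1)k+\gamma(|\mathbf y|+\lambda)$.

If the slot references contain a cycle, return 0. Otherwise, generate the edits so that each is drawn after the one it refers to:

- If the address of $i$ names a tag, choose $\phi_i$ among the edits with that tag in their scope, giving $\phi$ probability $\rho_\phi(\tau_i)$.
- If the address is $*$, choose $\phi_i$ among the spontaneous edits, giving $\phi$ probability $\rho_\phi(\tau_i)/\lambda$.

These probabilities sum to at most 1 by (1). Return 0 with the remaining probability, or if a slot names no tag.

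Give every seeded sequence one *canonical* list of addresses. The index $\max K_r$ receives $*$ if its edit is spontaneous, and otherwise the first active tag in its scope. Every other index $i\in[n]$ has a directed path to the set $\{0,\max K_1,\dots,\max K_c\}$. It receives the first slot $(i',l)$ that names a tag of $A_i$ and has $i'$ one step closer to this set.

This list has no cycle, and exactly $c$ of its addresses are not slots. So a given seeded sequence is generated together with its canonical list with probability

$$T^{-n}\gamma^c\prod_{i=1}^n\rho_{\phi_i}(\tau_i).$$

Return 0 unless the generated sequence is seeded and the drawn list is canonical. In that case, draw $I\subseteq[n]\setminus J$ uniformly and return

$$Z=T^n\gamma^{-c}\,2^{n-c}(-1)^{n-c-|I|}G_I.$$

By (5) and Steps 1 and 2, $Z$ has the required mean. All operations take polynomial time.

**Step 4: The bound.** Put $u=(1-z)v+\lambda/k$. We have $\gamma|\mathbf y|\le nk+1+k(1-z)v$. Since $k\ge2$, this gives $T\le k(2n+u)$. Using (7), $n^n\le e^nn!$ and $4e<11$,

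$$|Z|\le(2T)^nz^v\le(4kn)^ne^{u/2}e^{-(1-z)v}\le e^\lambda(11k)^nn!.\qquad∎$$

## B Supplement to Section 5

### B.1 Proof of Theorem 1

Fix a coordinate $f$ of $\mathbf a$. Let $\Omega_n(\tau)$ be the set of admissible sequences of length $n$ in $[0,\tau]$, and define

$$g_n(\tau)=(-1)^n\int_{\Omega_n(\tau)}\mathbf Q_{\tau_n}\cdots\mathbf Q_{\tau_1}f\,d\boldsymbol\tau,\qquad w_n(\tau)=\kappa^nn!\,\mathrm{vol}\,\Omega_n(\tau).$$

Here $g_0=f$ and $w_0=1$. Put $g(\tau)=\sum_ng_n(\tau)$.

**Mean, magnitude and running time.** In both cases of the algorithm, $\omega$ is the reciprocal of the density of the sampled times. So the conditional mean of the output, given $\widetilde{\mathbf y}$, is the function $g(t)$ evaluated at $\widetilde{\mathbf y}$.

If $\kappa t\le\frac12$, then $|\omega Z|\le2M(2\kappa t)^n\le W$. Otherwise, admissibility gives $|\omega Z|\le Me^\Lambda\prod_i\frac{i}{B(\tau_i)}\le W$. Sampling can stop as soon as $n+1>B(t)$, which gives the running time.

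**Bias.** It remains to show that $\|\mathbf Cg(t)-f\|_\infty\le\epsilon$. Let $\nu=\nu(\tau)=\lfloor B(\tau)\rfloor-1\ge0$. The functions $g_n$ and $w_n$ are continuous in $\tau$ and vanish when $n>\nu(\tau)$. Outside a finite set of times,

$$g_n'=-\mathbf Q_\tau g_{n-1},\qquad w_n'=\kappa n\,w_{n-1}\qquad(1\le n\le\nu).$$

Therefore $g'=-\mathbf Q_\tau(g-g_\nu)$, and $(\mathbf C_\tau g)'=\mathbf C_\tau\mathbf Q_\tau g_\nu$. The matrix $\mathbf C_\tau$ is stochastic, so Lemma 1 gives

$$\|(\mathbf C_\tau g)'\|_\infty\le M\kappa(\nu+1)w_\nu.\tag{8}$$

Consider the continuous, nonnegative function $\Phi(\tau)=\sum_nw_n(\tau)\,e^{n+1-B(\tau)}$. Since $B'=e\kappa B$ and $\nu+1\le B<\nu+2$,

$$\Phi'=\sum_{n=0}^{\nu-1}e\kappa\,(n+1-B)\,w_ne^{n+1-B}\;-\;\kappa B\,w_\nu e^{\nu+2-B}\ \le\ -\kappa(\nu+1)w_\nu.$$

Integrating (8) over $[0,t]$ now yields $\|\mathbf Cg(t)-f\|_\infty\le M\Phi(0)=Me^{1-B(0)}=\epsilon$. ∎

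### B.2 Proofs of Theorem 2 and Theorem 3(a)

**Theorem 2.** Let $\mathbf q(x)=\mathbf E[\mathbf a(\mathbf Y)\mid x]$ and $\mathbf u^*(x)=\mathbf E[\widetilde{\mathbf a}\mid x]/W$. The noise is independent of $X$ given $\mathbf Y$, so Theorem 1 gives $\|\mathbf q(x)-W\mathbf u^*(x)\|_\infty\le\epsilon$.

The prediction $\widehat{\mathbf h}(x)$ minimizes the estimated conditional loss. Its conditional regret is therefore at most

$$2\max_{\widehat{\mathbf y}}\big|\langle\mathbf b_{\widehat{\mathbf y}},\mathbf q(x)-W\widehat{\mathbf u}(x)\rangle\big|\le4\epsilon+2W\max_{\widehat{\mathbf y}}\|\mathbf b_{\widehat{\mathbf y}}\|_2\,\|\widehat{\mathbf u}(x)-\mathbf u^*(x)\|_2.$$

Take expectations and apply Jensen's inequality, using $\mathrm{regret}^\psi[\widehat{\mathbf u}]=\mathbf E\|\widehat{\mathbf u}(X)-\mathbf u^*(X)\|_2^2$. ∎

**Theorem 3(a).** Run the correction with accuracy $\epsilon/8$. Minimize over $\mathcal H$ the empirical mean of $c_{\mathbf h(x)}+\langle\mathbf b_{\mathbf h(x)},\widetilde{\mathbf a}\rangle$. This quantity lies in $[-3W,3W]$, and its expectation is within $\epsilon/4$ of $\mathrm{er}_D[\mathbf h]$.

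By Hoeffding's lemma and the maximal inequality for a finite class, the expected excess error with $m$ examples is at most

$$\epsilon/2+6W\sqrt{2\ln(2N)/m}.$$

So $O(W^2\epsilon^{-2}\ln N)$ examples suffice. If $kt\le1/22$, then $W=2M$. In general, (3) gives an exponent of at most $2+\frac2e(e^{e\kappa t}-1)\le1+e^{30kt}$. ∎

### B.3 Proof of Theorem 3(b)

We use $\pm1$-valued variables and begin with the erasure step.

**Lemma 2 (Exact erasure by pairwise edits).** *Let $a,u,v\in\{\pm1\}$ satisfy $\mathbf E[a\mid u,v]=\theta uv$, where $0<\theta\le1$. There are three edits, each changing only $a$ and reading only $a$ and one of $u,v$, with the following property. Running them one after another at rate 1 makes $a$ uniform given $(u,v)$. The total duration is at most $5\sqrt\theta$, and at most 2 when $\theta=1$.*

*Proof.* Put $o=2\sqrt\theta$ and $\mu=(o-\theta)/(1+o)$. We track the conditional mean of $a$.

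1. Run "set $a=u$" for time $\ln(1+o)$. The mean becomes $u(o+\theta v)/(1+o)$.
2. Run "if $v=1$, negate $a$" for time $\frac12\ln\frac{o+\theta}{o-\theta}$. The mean becomes $\mu u$.
3. Run "set $a=-u$" for time $\ln(1+\mu)$. The mean becomes $(\mu u-\mu u)/(1+\mu)=0$.

The total duration is $\ln(1+4\sqrt\theta-\theta)+\operatorname{artanh}(\sqrt\theta/2)$, which satisfies both bounds. ∎

Without noise and with $s=1$, both losses equal the binary 0–1 loss. The usual lower bound $c\,\epsilon^{-2}\ln N$ therefore applies. This settles the case $kt\le56$, so assume $kt>56$. Set

$$r=\lfloor k/2\rfloor\ \text{ for Hamming loss},\qquad r=\lfloor(k-1)/2\rfloor\ \text{ for }F_1,\qquad H=\lfloor(rt-8)/2\rfloor.$$

In both cases $r\ge k/4$, so $H\ge kt/8-5>0$. Let $n=2^{i_0}$ be a power of two with $n\ge5r$.

**Step 1: Two distributions on a tree.** Take a complete binary tree with levels $0,\dots,i_0+H$. Let $\theta_i=4^{-(i_0-i)}$ for $i<i_0$, and $\theta_i=1$ for $i\ge i_0$.

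For $\sigma\in\{\pm1\}$, draw the leaf values uniformly subject to their product being $\sigma$. An internal node at level $i$ equals the product of its two children times an independent sign of mean $\theta_i$.

Every non-root node has mean zero, since it involves a proper nonempty subset of the leaves. The root has mean $\sigma\beta$, where

$$\beta=\prod_{i<i_0}\theta_i^{2^i}\in[16^{-n},\tfrac14].$$

The lower estimate uses $\sum_{i<i_0}(i_0-i)2^i\le2n$.

**Step 2: The noise.** Process the internal levels in order, starting at the root. At level $i$, apply Lemma 2 to all nodes at once, with independent Poisson processes and with $u,v$ the children of the node.

Just before this stage, the nodes at level $i$ are independent given all deeper levels, and have the conditional means that the lemma requires. Afterwards they are uniform and independent of the deeper levels. By induction, all internal nodes end up independent and uniform, and independent of the leaves.

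Finally, negate each leaf at rate 1 for time $\ln4$. This multiplies it by an independent sign of mean $1/16$. The density of the node values with respect to the uniform distribution is then

$$1+\sigma\delta\prod_{\text{leaves }x}y_x,\qquad\delta=16^{-n2^H}.$$

The KL divergence between the two noisy distributions is $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$. The root stage takes time at most $5/n$. All other stages together take at most $5+2H+2$.

**Step 3: Using contexts of size $k$.** Represent the root by one bit. Represent every other node by a block of $r$ bits, uniform subject to their product being the node's value. Replace each edit at such a node by $r$ edits of rate 1, one for each bit. Each of them negates its bit exactly when the original edit would negate the node.

Non-root nodes now evolve $r$ times faster, while each bit is edited at rate at most 1. The total duration is at most $5/n+(7+2H)/r\le t$. Set all rates to zero for the remaining time.

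Given the initial node values and the Poisson processes, each block is multiplied by a fixed sign vector. So the blocks remain uniform given the node values, and the KL divergence is unchanged.

Each edit involves at most $2r$ bits, and the number of bits is $P\le r\,2^{H+1}n$. For Hamming loss, let each bit be a tag. For $F_1$, let each bit be a pair of tags with exactly one active. Such a bit is read from its first tag and negated by swapping the pair. Contexts then have size at most $2r+1$, and no edit is spontaneous. In both cases we obtain a $\mathrm{LEN}(k,t,\lambda)$ model.

**Step 4: The cost of a wrong decision.** Let $j^*$ be the tag that is active when the root equals $+1$. We claim that predicting all tags is Bayes optimal when $\sigma=1$, and that predicting all tags except $j^*$ is Bayes optimal when $\sigma=-1$. We also claim that any prediction with the opposite decision on $j^*$ has regret at least $2\beta/(9P)$.

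For Hamming loss this is immediate. The tag $j^*$ has marginal $(1+\sigma\beta)/2$, and all other tags have marginal $\frac12$.

For $F_1$, we first modify the clean distribution. With probability $\frac23$, draw it as above. With probability $\frac13$, set the root to $-1$ and draw the other bits uniformly. By convexity, the KL divergence does not increase.

Now $j^*$ has marginal $q_{j^*}=(1+\sigma\beta)/3$, and every other tag has marginal $q_j\ge\frac12$. Every label has exactly $P$ active tags out of $2P$. The expected $F_1$ score of a predicted set $S$ is therefore

$$\frac{2\sum_{j\in S}q_j}{P+|S|}=\frac23-\frac{2\sum_{j\notin S}(q_j-\frac13)}{P+|S|}.$$

If $\sigma=1$, the full set is optimal with score $\frac23$, and any set omitting $j^*$ scores at most $\frac23-\frac{2\beta}{9P}$. If $\sigma=-1$, omitting only $j^*$ scores at least $\frac23+\frac{2\beta}{9P}$, and every other set scores at most $\frac23$ because $\beta\le\frac14$. This proves the claims.

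**Step 5: Assouad's argument.** Let $X$ be uniform on $[d]$, where $d=\lfloor\log_2N\rfloor$. At each point $x$, use the distribution above with an independent uniform sign $\sigma_x$. Let $\mathcal H$ consist of the $2^d$ maps into the two predictions of Step 4.

Changing one sign changes the law of $m$ noisy examples by KL divergence at most $3m\delta^2/d$. If $m\le d/(6\delta^2)$, Pinsker's inequality bounds the total variation distance by $\frac12$. Every learner then makes the wrong decision on $j^*$ at each $x$ with probability at least $\frac14$, averaged over the signs. For some choice of signs, its expected excess error is at least $\beta/(18P)$. This exceeds $32^{-n}$ for all large $n$.

Given a small $\epsilon$, take the largest power of two $n$ with $32^{-n}\ge\epsilon$. Then $32^{2n}>1/\epsilon$, and

$$m(\epsilon,N)\ge\frac d{6\delta^2}=\frac d6\,\big(32^{2n}\big)^{\frac45\,2^H}\ge\frac{\ln N}{12}\,\epsilon^{-2^{kt/8-6}}.\qquad∎$$

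## C Supplement to Section 6

**Proof of Theorem 4.** Implicit constants depend only on $k$ and $t$. Write $\chi_S(\mathbf y)=(-1)^{\sum_{i\in S}y_i}$. Let $\mathcal P(d,R)$ be the convex set of functions $\sum_{|S|\le d}\alpha_S\chi_S$ with $\sum_S|\alpha_S|\le R$. Any $[-1,1]$-valued function of at most $d$ tags belongs to $\mathcal P(d,2^d)$.

**Step 1: A good correction lies in a known class.** Let $g_j$ be the function $g(t)$ of Appendix B.1 for the statistic $y_j$. Then $\|\mathbf Cg_j-y_j\|_\infty\le\epsilon$. By Appendix A.1, $g_j$ is an average of functions bounded by $W$, each depending on at most $d=\lceil kB(t)\rceil$ tags. So $g_j\in\mathcal P(d,R)$ with $R=2^dW$. Here $d=O(\ln(1/\epsilon))$ and $R=\epsilon^{-O(1)}$.

**Step 2: Residuals are close to a known class.** Fix $S$ with $|S|\le d$. Expose the Poisson processes backwards from time $t$, maintaining a set of tags that starts as $S$. Whenever an edit occurs whose scope meets the set, add its context to the set. Given the Poisson processes, $\chi_S(\widetilde{\mathbf Y})$ depends only on the clean tags in the final set.

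After $n$ additions, the next occurs at rate at most $d+nk\le k(d+n)$. The number $L$ of additions is thus stochastically dominated by the number of births in a rate-$k$ Yule process with $d$ founders. That number is a sum of $d$ independent geometric variables on $\{0,1,\dots\}$ with success probability $\pi=e^{-kt}$. Hence

$$\mathbf E(1+\pi/2)^L\le\left(\frac{\pi}{1-(1-\pi)(1+\pi/2)}\right)^d\le2^d.$$

By Markov's inequality, $\mathbf P(L>n_0)\le\epsilon/R$ for some $n_0=O(\ln(1/\epsilon))$.

Put $d'=d+kn_0$ and $R'=2^{d'}R+1=\epsilon^{-O(1)}$. Discarding the event $L>n_0$ shows that, for every $g\in\mathcal P(d,R)$, the residual $r_{j,g}=\mathbf Cg-y_j$ is within $\epsilon$ of $\mathcal P(d',R')$ in the uniform norm.

**Step 3: Fitting the correction.** Define

$$J_j(g)=\max_{v\in\mathcal P(d',R')}\mathbf E\Big[2\big(g(\widetilde{\mathbf Y})-Y_j\big)v(\mathbf Y)-v(\mathbf Y)^2\Big].$$

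The expectation equals $\mathbf E[r_{j,g}^2-(r_{j,g}-v)^2]$, with all functions evaluated at $\mathbf Y$. By Step 2,

$$\mathbf E\,r_{j,g}^2-\epsilon^2\le J_j(g)\le\mathbf E\,r_{j,g}^2.$$

Let $\widehat J_j$ be the empirical version of $J_j$ on the audited pairs. It is convex in $g$. Let $\widehat g_j$ minimize it over $\mathcal P(d,R)$.

The integrand is a linear combination of the products $\chi_S(\widetilde{\mathbf Y})\chi_{S'}(\mathbf Y)$ with $|S|,|S'|\le2d'$. Its coefficients have absolute sum at most $3R'^2$, and there are at most $(s+1)^{4d'}$ such products. By Hoeffding's inequality and a union bound, $\epsilon^{-O(1)}\ln(2s)$ pairs suffice to estimate all their means within $\epsilon^2/(3R'^2)$, with probability at least $1-\epsilon$.

On this event, $|\widehat J_j(g)-J_j(g)|\le\epsilon^2$ for all $j$ and all $g\in\mathcal P(d,R)$. Consequently

$$\mathbf E\,r_{j,\widehat g_j}^2\le J_j(\widehat g_j)+\epsilon^2\le J_j(g_j)+3\epsilon^2\le4\epsilon^2.$$

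**Step 4: Learning.** Run the empirical minimization of Appendix B.2 on the noisy examples, with $\widetilde a_j=\widehat g_j(\widetilde{\mathbf y})$. These values are bounded by $R$. On the event of Step 3, the expected corrected loss of every classifier differs from its clean error by at most $\frac1s\sum_j\mathbf E|r_{j,\widehat g_j}(\mathbf Y)|\le2\epsilon$.

Including the failure event, the expected excess error with $m$ noisy examples is at most

$$5\epsilon+6R\sqrt{2\ln(2N)/m}.$$

Take $m=\epsilon^{-O(1)}\ln N$ and replace $\epsilon$ by $\epsilon/6$. ∎

## D Limitations

The constants in the two exponents of Theorem 3 are far apart, and we have not evaluated NCPS empirically. The lower bound is a worst-case statement and uses rates that change over time. The $F_1$ guarantees are independent of $s$ only when $\lambda$ is. Theorem 4 covers only Hamming loss, and its convex program has size polynomial in $s$ only for fixed $\epsilon$.
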